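# Minimax estimation of the conditional quantile density function when the conditional quantiles are rough

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional quantile density $q(u|x)$ is the derivative in $u$ of the conditional quantile function $Q(u|x)$. Suppose that, on an interval of levels, $q$ is bounded away from zero and has Hölder smoothness $s>0$ in $u$, while $Q$ and $q$ have Hölder exponents $\alpha,\beta\in(0,1]$ in $x\in[0,1]^d$. No moment or tail condition is imposed. For covariates on a grid and Hölder balls of sufficiently large radius, we determine the minimax rate for $q$ at interior levels, pointwise and uniformly, up to powers of $\log n$. Its exponent is the smallest of four explicit numbers. The same rate holds for random covariates with density bounded above and below, provided $s\le 2+4\alpha/d$. In part of the range, $q$ can be estimated polynomially faster than both the conditional quantile and the conditional density that define it.

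**Keywords:** *Conditional quantiles, quantile density function, minimax rate, order statistics, nuisance function.*

## 1 Introduction

The derivative $q=1/f(Q)$ of a quantile function was called the sparsity function by Tukey (1965) and the quantile density by Parzen (1979). It governs the variance of sample quantiles and determines the hazard quantile function. Its estimation from one sample has been studied by Siddiqui (1960), Bloch and Gastwirth (1968), Jones (1992), Soni et al. (2012), Chesneau et al. (2016), Franguridi (2022) and Jacobsen and Neumeyer (2026), among others.

Soni et al. (2012) close by suggesting that the conditional quantile density be estimated in the same way, and Jacobsen and Neumeyer (2026) mention the same extension. Conditional estimators were given by Xiang (1995) and Guerre and Sabbah (2012). They start from the conditional quantile function and rely on its smoothness in the covariate. However, the conditional quantile density does not change when an arbitrary function of the covariate is added to the response. We ask how much of this invariance an estimator can exploit.

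Let $Y_1,\dots,Y_n$ be independent, with $Y_i\sim F(\cdot|x_i)$ and $x_i\in[0,1]^d$. Put
$$Q(u|x)=\inf\{y:F(y|x)\ge u\},\qquad q(u|x)=\frac{\partial}{\partial u}Q(u|x)=\frac1{f(Q(u|x)\,|\,x)}.\tag{1.1}$$
Fix compact intervals $I_0$ and $I\subset(0,1)$, with $I_0$ in the interior of $I$. Write $|x|$ for the maximum norm, $\|\cdot\|_0$ for the supremum norm, and $\|\cdot\|_s$ for the Hölder norm of order $s$, based on $\lceil s\rceil-1$ derivatives. For $s>0$ and $\alpha,\beta\in(0,1]$, let $\Theta$ be the class of conditional laws such that, for $u\in I$ and all $x,x'$:

(i) $q(u|x)$ exists, $q(u|x)\ge 1/L$, and $\|q(\cdot|x)\|_s\le L$ on $I$;

(ii) $|Q(u|x)-Q(u|x')|\le L|x-x'|^\alpha$;

(iii) $|q(u|x)-q(u|x')|\le L|x-x'|^\beta$.

Nothing is assumed outside $I$. By interpolation, (i) and (ii) imply (iii) with exponent $\alpha s/(s+1)$ and a larger constant. **We therefore assume $\beta\ge\alpha s/(s+1)$ throughout.** A smaller $\beta$ is to be replaced by this value.

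Let $\ell=\log n$. A design is *regular* if every cube in $[0,1]^d$ of volume $v\ge\ell^2/n$ contains between $nv/\Lambda$ and $\Lambda nv$ points, for a constant $\Lambda\ge1$. It is *separated* if distinct points are at least $n^{-1/d}/\Lambda$ apart. An equispaced grid has both properties. A *random design* means i.i.d. covariates with density bounded above and away from zero. Such a design is regular except with probability $O(e^{-c\ell^2})$.

Define $\gamma=\min(\gamma_1,\gamma_2,\gamma_3,\gamma_4)$, where
$$\gamma_1=\frac1{2+\frac1s+\frac d\beta},\quad
\gamma_2=\frac s{\min(2,2s+1)+\frac d\alpha},\quad
\gamma_3=\frac s{2+\frac d{\max(\alpha,\beta/s)}},\quad
\gamma_4=\frac{2\alpha}d.\tag{1.2}$$
We prove that, for regular separated designs and large $L$, the minimax rate over $\Theta$ is $n^{-\gamma}$ up to powers of $\log n$. The exponent $\gamma_1$ is the usual anisotropic one. The other three measure the cost of aligning the conditional laws at different covariate values, of finding the level $u$ to which a feature of the density belongs, and of location changes between neighbouring design points.

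The closest earlier results concern other features of the noise. For the variance function under a fixed design, Wang et al. (2008) and Cai et al. (2009) obtained the exponent $\min\{\beta/(2\beta+d),\,2\alpha/d\}$, which is the limit of (1.2) as $s\to\infty$. Shen et al. (2020) and Aronow and Lopatto (2026) treat variance estimation under random designs. For the density of regression errors, Efromovich (2005) matched the rate for observed errors when the regression function is differentiable. Plancade (2009) and Samb (2010) gave upper bounds for estimators based on residuals. We know of no earlier minimax theory for the conditional quantile density with separate exponents $\alpha$ and $\beta$.

In Section 2 we construct the estimators and bound their risk. Section 3 proves the lower bounds, and Section 4 gives examples.

## 2 Estimation of the conditional quantile density function

We write $A\lesssim B$ for $A\le CB$, and $\tilde O(B)$ for $O(\ell^CB)$. Constants depend only on $s,\alpha,\beta,d,L,\Lambda,I,I_0$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously w.o.p.

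Let the design be regular. Fix $u_0\in I_0$ and $x_0\in[0,1]^d$, and put
$$\varepsilon=n^{-\gamma},\qquad h=\varepsilon^{1/s},\qquad b=\varepsilon^{1/\beta},\qquad w=h^{1/\alpha}.$$
Let $W\subset[0,1]^d$ be a cube of side $b$ containing $x_0$. There are three cases. In each of them the final estimate is projected onto $[1/L,L]$.

**Case A: $s>1/2$.** Let $p=\lceil s\rceil$. For large $m$ put $a_t=\lfloor u_0m\rfloor+t\lfloor\sqrt m\rfloor$, $t=0,\dots,p$. With $U_{(a)}$ the order statistics of $m$ uniform variables, choose $c_t=c_t(m)$ so that
$$\sqrt m\sum_{t=0}^pc_t\,E(U_{(a_t)}-u_0)^r=1\{r=1\},\qquad r=0,\dots,p.\tag{2.1}$$
Multiply the $r$th equation by $m^{(r-1)/2}$. The matrix of the system then converges to $(E(t+Z)^r)_{r,t}$, where $Z\sim N(0,u_0(1-u_0))$. This limit is a unit triangular matrix times a Vandermonde matrix. Hence the $c_t$ exist and are bounded.

For a set $S$ of $m$ observations with order statistics $Y_{(a)}$, define
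$$T(S)=\sqrt m\sum_tc_tY_{(a_t)}.$$
This is a higher order form of Siddiqui's difference quotient. It is location invariant because $\sum c_t=0$.

Let $m_j=2^j\lceil\ell^4\rceil$ for $0\le j\le J$, where $m_J\le h^{-2}<2m_J$. At stage $j$, divide $W$ into congruent cubes of volume of order $m_j/n$, each holding at least $m_j$ design points. In each cube select a *block* $S$ of $m_j$ points, without looking at the responses. Put
$$\Delta(S)=T(S)\quad(j=0),\qquad \Delta(S)=T(S)-T(S^\circ)\quad(j\ge1),$$
where $S^\circ$ is a uniformly chosen half of $S$. The estimator is
$$\hat q=\sum_{j=0}^J\big(\text{average of }\Delta(S)\text{ over the blocks of stage }j\big).\tag{2.2}$$
The telescoping is in the spirit of multilevel Monte Carlo (Giles (2008)). Here it ensures that each resolution in $u$ is estimated from blocks just large enough to resolve it.

**Case B: $s\le1/2$ and $\beta\ge\alpha s$.** Now $w\le b$. Divide $W$ into congruent cells $V$ of side between $w/2$ and $w$, and split the design points of each cell as evenly as possible into two halves. Let $\hat F_V$ be the empirical distribution function of the first half, and put
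$$\hat H_V(y)=\{\hat F_V(y+h)-\hat F_V(y)\}/h.$$
Fix $\eta>0$ such that the $2\eta$-neighbourhood of $I_0$ lies in $I$. A *ladder* is an array $g_j(V)\in h\mathbb Z$, $|j|\le\eta/h$, with the following properties.

(a) $g_j(V)$ changes by at most $\ell h$ when $j$ changes by one, or when $V$ is replaced by an adjacent cell.

(b) For each $j$, the numbers $\hat H_V(g_j(V))$ vary over $V$ by at most $\ell^2\varepsilon$.

(c) $|\hat F_V(g_j(V))-u_0-jh|\le\eta/4$ for all $j$ and $V$.

Thus each $g_j$ is a surface along which the estimated density is almost constant. Choose the first ladder in a fixed enumeration, and set $\hat q=1$ if there is none. Let $\hat p_j$ be the proportion of second-half observations in $W$ with $Y_i\le g_j(V)$, where $V$ is the cell of $x_i$. Let $\hat\jmath$ minimise $|\hat p_j-u_0|$. With $V_0$ the cell of $x_0$, set
$$\hat q=1/\hat H_{V_0}(g_{\hat\jmath}(V_0)).\tag{2.3}$$

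**Case C: $s\le1/2$ and $\beta<\alpha s$.** Now $b<w$. Take the empirical $u_0$-quantile of the observations in a cube of side $w$ containing $x_0$, and round it to $\hat y\in h\mathbb Z$. Set $\hat q=1/\hat H_W(\hat y)$, with $\hat H_W$ computed from all observations in $W$. This is a conditional version of the reciprocal estimator of Jones (1992).

Our first theorem describes one block in Case A when the observations differ only in location. Let $q_0=q(\cdot|x_0)$ on $I$, extended continuously by constants to $[0,1]$, and let $Q_0(u)=\int_{u_0}^uq_0$.

**Theorem 2.1.** *Let $s>1/2$, $m=m_j$, $\omega=\sqrt m$ and $\mathcal J=[-\ell/\omega,\ell/\omega]$. Suppose the block consists of $Z_i=e_i+Q_0(U_i)$, $i\le m$, where the $U_i$ are independent uniforms, $\sum e_i=0$ and $|e_i|\le\sigma\lesssim h$. Then:*

*(a) w.o.p. the order statistics entering $\Delta$ lie in $\mathcal J$, and each $T$ entering $\Delta$ equals $q_0(u_0)+\tilde O(\omega^{-1/2})$;*

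*(b) if $E_0$ denotes expectation when all $e_i=0$, then*
$$E\Delta-E_0\Delta=\tilde O\big(\omega^{-s}(\omega\sigma)^{s\wedge2}\big)+O(1/n).$$

*Proof.* (a) Note that $\sigma\lesssim1/\omega$ and $\omega\ge\ell^2$. At the endpoints of $\mathcal J$, every $Z_i$ has distribution function at distance of order $\ell/\omega$ from $u_0$. Hoeffding's inequality gives the first claim.

On $\mathcal J$, each $Z_i$ has density $1/q_0(u_0)+\tilde O(\omega^{-(s\wedge1)})$. Apply Bernstein's inequality on a grid of mesh $1/m$, and use $s>1/2$. It follows that w.o.p. every interval $(y,y']\subset\mathcal J$ contains $m(y'-y)/q_0(u_0)+\tilde O(\omega^{1/2})$ observations. Hence
$$Z_{(a_t)}-Z_{(a_0)}=q_0(u_0)(a_t-a_0)/m+\tilde O(\omega^{-3/2}).$$
By (2.1), $\omega\sum c_t(a_t-a_0)=m+1$, which proves the claim for $S$. We have not used $\sum e_i=0$, so the argument applies to $S^\circ$ as well.

(b) Let $F$ be the distribution function of $Q_0(U_1)$. Put $F_i=F(\cdot-e_i)$, $\bar F=m^{-1}\sum F_i$ and $d_i=F_i-\bar F$. Let $\bar Q$ be the inverse of $\bar F$ and $\bar q=\bar Q'$. Norms are taken on fixed neighbourhoods of $y=0$ and $u=u_0$. There $F$, $\bar F$ and their inverses have bounded $\|\cdot\|_{s+1}$, and $\|d_i\|_s\lesssim\sigma$.

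*Step 1: an integral formula.* Let $N(y)$ count the $Z_i\le y$. Since $\sum c_t=0$,
$$T(S)=-\omega\int\sum_tc_t1\{N(y)\ge a_t\}\,dy,$$
and similarly for $S^\circ$. The integrands are $O(\omega)$, have bounded support, and vanish outside $\mathcal J$ w.o.p. Averaging over $S^\circ$, we obtain, up to a negligible term,
$$E\Delta=\int_{\mathcal J}G(F_1(y),\dots,F_m(y))\,dy.\tag{2.4}$$
Here $G(p_1,\dots,p_m)=E\,r(N)$, where $N$ is a sum of independent Bernoulli$(p_i)$ variables and $r$ is a function with $|r|\lesssim\omega$.

The polynomial $G$ is symmetric and affine in each variable. Its diagonal $R(u)=G(u,\dots,u)$ equals $P_m-P_{m/2}$, or $P_m$ if $j=0$, where
$$P_m(u)=-\omega\sum_tc_tP\{\mathrm{Bin}(m,u)\ge a_t\}.$$
So $G$ is the blossom of $R$ (Ramshaw (1989)). Also $E_0\Delta=\int_0^1Rq_0$.

*Step 2: the kernel $R$.* By (2.1), $\int_0^1P_m(u)(u-u_0)^i\,du=1\{i=0\}$ for $i<p$. Thus, for $j\ge1$, $R$ is orthogonal to polynomials of degree less than $p$. So is $R^{(k)}$ for every fixed $k$, because $R$ vanishes to order at least $cm$ at $0$ and $1$.

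For $k\ge1$, the $k$th derivative of $P\{\mathrm{Bin}(m,u)\ge a\}$ is, up to sign, $m!/(m-k)!$ times a $(k-1)$th difference of the $\mathrm{Bin}(m-k,u)$ probabilities. For $u\in I$, Fourier inversion bounds this difference by $C\int|\theta|^{k-1}e^{-cm\theta^2}d\theta\lesssim\omega^{-k}$. Hence $|R^{(k)}|\lesssim\omega^{k+1}$ on $I$, and this is also true for $k=0$. By Hoeffding's inequality, $R^{(k)}$ is negligible where $|u-u_0|\ge c\ell/\omega$.

Put $H=\bar F(\mathcal J)$. Subtracting the Taylor polynomial of $g$ at $u_0$ gives
$$\int_HR^{(k)}g=\tilde O(\omega^{k-t}\|g\|_t),\qquad0\le t\le s.\tag{2.5}$$
For $j=0$ this holds without any cancellation, since $\omega$ is then a power of $\ell$.

*Step 3: expansion of $G$.* Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial, and let $u=\bar F(y)$. Then
$$G(u+\zeta d_1,\dots,u+\zeta d_m)=\sum_{k=0}^m\zeta^kR^{(k)}(u)A_k(y),\qquad A_k=\frac{(m-k)!}{m!}\,\mathsf e_k(d_1,\dots,d_m).\tag{2.6}$$
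Let $\zeta$ be complex, $p_i=u+\zeta d_i$ and $|1+v|=1$. Since $2\,\mathrm{Re}\,v=-|v|^2$ and $\sum d_i=0$,
$$\prod_i|1+p_iv|^2\le\exp\sum_i\{2\,\mathrm{Re}(p_iv)+|p_iv|^2\}=\exp\Big[-|v|^2\Big\{mu(1-u)-|\zeta|^2\sum_i d_i^2\Big\}\Big].$$
This is at most one for $|\zeta|\le c/\sigma$. Expanding $r$ in its discrete Fourier series on $\{0,\dots,m\}$ shows that (2.6) is $O(m\omega)$ on this disc. Now $\sigma$ is at most a negative power of $n$. By Cauchy's estimate, the terms with $k\ge k_0$ contribute $O(1/n)$ at $\zeta=1$, for a fixed $k_0$.

We have $A_0=1$ and $A_1=0$. For $2\le k<k_0$, Newton's identities write $\mathsf e_k$ as a combination of products of at most $k/2$ power sums, of total degree $k$. Therefore $\|A_k\|_s\lesssim m^{-k}m^{k/2}\sigma^k=(\sigma/\omega)^k$. Substitute $u=\bar F(y)$ in (2.4) and apply (2.5) to $g=(A_k\circ\bar Q)\,\bar q$. This gives
$$E\Delta-E_0\Delta=\int_HR\,(\bar q-q_0)+\tilde O(\sigma^2\omega^{-s})+O(1/n).\tag{2.7}$$

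*Step 4: the mixture.* Let $s\le2$. Taylor's formula and $\sum e_i=0$ give $\|\bar F'-F'\|_0\lesssim\sigma^s$ and $\|\bar F-F\|_0\lesssim\sigma^{2\wedge(s+1)}$. Hence $\|\bar q-q_0\|_0\lesssim\sigma^s$.

Let $s>2$. The identity
$$\bar F(y)-F(y)=\frac1m\sum_ie_i^2\int_0^1(1-t)F''(y-te_i)\,dt$$
gives $\|\bar F-F\|_{s-1}\lesssim\sigma^2$. The inverse $Q_\lambda$ of $F+\lambda(\bar F-F)$, $0\le\lambda\le1$, has bounded $\|\cdot\|_{s+1}$ and satisfies $\partial_\lambda Q_\lambda=-\{(\bar F-F)\circ Q_\lambda\}Q_\lambda'$. Hence $\|\bar Q-Q_0\|_{s-1}\lesssim\sigma^2$, and so $\|\bar q-q_0\|_{s-2}\lesssim\sigma^2$.

Applying (2.5) with $k=0$ and $t=(s-2)_+$ in (2.7) completes the proof. □

We can now bound the risk.

**Theorem 2.2.** *Let $s>0$, $\alpha\in(0,1]$ and $\alpha s/(s+1)\le\beta\le1$, and let the design be regular or random. There is an estimator such that*
$$\sup_\Theta E\sup_{u\in I_0,\;x\in[0,1]^d}|\hat q(u|x)-q(u|x)|\le Cn^{-\gamma}(\log n)^C.$$

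*Proof.* We show that, for a regular design, $\hat q-q(u_0|x_0)=\tilde O(\varepsilon)$ w.o.p., uniformly in $(u_0,x_0)$ and over $\Theta$. This suffices. Indeed, we may compute $\hat q$ on a net of polynomial size, extend it by the nearest net point, and use (i), (iii) and the boundedness of $\hat q$. For a random design we condition on the covariates.

*Case A.* The definition of $\gamma$ gives
$$nb^dh\varepsilon^2\ge1,\qquad nh^{2+d/\alpha}\ge1,\qquad n^{-2\alpha/d}\le\varepsilon.\tag{2.8}$$
In particular $nb^dh^2\ge h^{1-2s}\to\infty$, so the blocks exist.

Consider a block of size $m=\omega^2$, and write $Y_i=Q(U_i|x_i)$. Let $\bar\mu$ be the block average of $Q(u_0|x_i)$. Put $e_i=Q(u_0|x_i)-\bar\mu$ and $Z_i=e_i+Q_0(U_i)$. By (ii) and (2.8),
$$|e_i|\le\sigma:=C(m/n)^{\alpha/d}\lesssim h.$$

If $|U_i-u_0|\le C'\ell/\omega$, then (iii) gives $Y_i-\bar\mu-Z_i=\tilde O(\varepsilon/\omega)$. Otherwise, for large $C'$, both $Y_i-\bar\mu$ and $Z_i$ lie outside $2\mathcal J$ on the same side. Their projections onto $2\mathcal J$ therefore always differ by $\tilde O(\varepsilon/\omega)$. Order statistics commute with this projection and are 1-Lipschitz in the maximum norm. By Theorem 2.1(a), the values of $\Delta$ computed from $Y$ and from $Z$ differ w.o.p. by $\tilde O(\varepsilon)$. There are $O(\ell)$ stages, so we may replace $Y$ by $Z$ throughout.

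Each $\Delta$ is then $O(\omega)$, and lies w.o.p. within $\tilde O(\omega^{-1/2})$ of a constant. A stage has of order $nb^d/m$ independent blocks. By truncation and Hoeffding's inequality, its average is w.o.p. within
$$\tilde O\big(\{\omega/(nb^d)\}^{1/2}\big)=\tilde O(\varepsilon)$$
of its mean.

The bound $\omega^{-s}(\omega\sigma)^{s\wedge2}$ of Theorem 2.1(b) is a constant times a power of $m$, so it is largest at $m_0$ or $m_J$. At $m_J$ it is $O(h^s)=O(\varepsilon)$. If $s\le2$ it increases with $m$. If $s>2$, its value at $m_0$ is $\tilde O(n^{-2\alpha/d})=\tilde O(\varepsilon)$.

Finally, the means $E_0\Delta$ telescope. By (2.1) and Taylor's formula, their sum is
$$\sqrt{m_J}\sum_tc_t\,EQ_0(U_{(a_t)})=q_0(u_0)+O(m_J^{-s/2})=q(u_0|x_0)+O(\varepsilon).$$

*Case B.* The inequalities $\gamma\le\gamma_2$ and $\gamma\le\gamma_3$ give $nw^dh\varepsilon^2\ge1$ and $nb^dh^2\ge1$.

Let $x_V$ be the centre of $V$. Consider $y\in h\mathbb Z$ such that $\tau=F(y|x_V)$ satisfies $|\tau-u_0|\le7\eta/4$. For $x\in V$ and $y'\in[y,y+h]$, conditions (i)–(iii) give
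$$F(y'|x)=\tau+O(h),\qquad f(y'|x)=1/q(\tau|x_0)+O(\varepsilon).$$
By Bernstein's inequality, w.o.p., for all such $V$ and $y$,
$$|\hat F_V(y)-\tau|\le\eta/8,\qquad|\hat H_V(y)-1/q(\tau|x_0)|\lesssim\ell\varepsilon.\tag{2.9}$$
We work on this event. Rounding $Q(u_0+jh|x_V)$ to $h\mathbb Z$ produces a ladder, so a ladder exists.

For the chosen ladder put $\tau_j(V)=F(g_j(V)|x_V)$. By (c) and the monotonicity of $\hat F_V$, (2.9) applies at every $g_j(V)$. Hence $|\tau_j(V)-u_0-jh|\le3\eta/8$. By (b),
$$1/q(\tau_j(V)|x_0)=\hat H_{V_0}(g_j(V_0))+\tilde O(\varepsilon)\quad\text{for every }V.\tag{2.10}$$

Let $\bar\tau_j$ be the average of $\tau_j(V)$, weighted by the second-half counts. By (a) and (ii), $\tau_j$ changes by $\tilde O(h)$ between adjacent cells. Join a cell where $\tau_j\le\bar\tau_j$ to one where $\tau_j\ge\bar\tau_j$ by a chain of adjacent cells. Some cell of the chain has $\tau_j(V)=\bar\tau_j+\tilde O(h)$. Since $h^s=\varepsilon$, (2.10) remains true with $\bar\tau_j$ in place of $\tau_j(V)$.

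The sequence $\bar\tau_j$ passes from below $u_0$ to above $u_0$ in steps of size $\tilde O(h)$. Given the first half, Hoeffding's inequality and $nb^dh^2\ge1$ show that $\hat p_j=\bar\tau_j+\tilde O(h)$ for all $j$, w.o.p. Hence $\bar\tau_{\hat\jmath}=u_0+\tilde O(h)$, and the claim follows from (2.10).

*Case C.* Here $\gamma\le\gamma_3$ gives $nw^dh^2\ge1$. By (ii) and Hoeffding's inequality, $\hat y=Q(u_0|x_0)+\tilde O(h)$ w.o.p. Since $b\le w$ and $nb^dh\varepsilon^2\ge1$, the proof of (2.9) applies to the single cell $W$. Thus $\hat H_W(\hat y)=1/q(u_0|x_0)+\tilde O(\varepsilon)$. □

## 3 Lower bounds

The bound for $\gamma_2$ requires a random location function that is uncertain at every covariate value. Such a function creates dependence between neighbouring cells, so the likelihood does not factorise. We use the following zero-freeness criterion, which is of the type due to Kotecký and Preiss (1986) and Dobrushin (1996).

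**Theorem 3.1.** *Let $\xi$ have independent coordinates. To each vertex $V$ of a finite graph of maximum degree at most $D$, where $D\ge1$, attach a complex function $g_V(\xi)$. Suppose that functions at distinct non-adjacent vertices depend on disjoint sets of coordinates, and that $|g_V|\le\delta_0:=(3D^22^{D+1})^{-1}$. Then $Z(S)=E\prod_{V\in S}(1+g_V)$ is non-zero for every vertex set $S$, and*
$$|Z(S)/Z(S\setminus\{V\})-1|\le1/2\qquad(V\in S).$$

*Proof.* We use induction on $|S|$. Expand the product, and group the terms containing $g_V$ by the connected component $\mathcal C$ of $V$. With $\bar{\mathcal C}$ denoting $\mathcal C$ together with its neighbours,
$$Z(S)-Z(S\setminus\{V\})=\sum_{\mathcal C}E\Big[\prod_{V'\in\mathcal C}g_{V'}\Big]Z(S\setminus\bar{\mathcal C}).$$
By induction, $|Z(S\setminus\bar{\mathcal C})|\le2^{(D+1)|\mathcal C|}|Z(S\setminus\{V\})|$. At most $D^{2r}$ connected sets of size $r$ contain $V$. The relative change is therefore at most $\sum_{r\ge1}3^{-r}=1/2$. □

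The next theorem shows that the exponent in Theorem 2.2 cannot be improved on a grid.

**Theorem 3.2.** *Let $s,\alpha,\beta$ be as in Theorem 2.2, let $L\ge L_0(s,d,I)$, and fix $u_0\in I_0$ and $x_0\in[0,1]^d$. For a regular or random design,*
$$\inf_{\hat q}\sup_\Theta E|\hat q-q(u_0|x_0)|\ge c\,n^{-\min(\gamma_1,\gamma_2,\gamma_3)}(\log n)^{-C}.$$
*For a separated design, the left side is at least $c\,n^{-\gamma_4}$.*

*Proof.* We use Le Cam's method (Tsybakov (2009), Chapter 2). It suffices to find two priors on $\Theta$ under which $q(u_0|x_0)$ takes two values at the required distance, while the laws of the data have total variation distance bounded away from one. The priors for $\gamma_1,\gamma_2,\gamma_3$ do not depend on the design. For a random design we may therefore condition on regularity.

Let $\varphi$ and $z(\cdot)$ be the standard normal density and quantile function, and put $z_0=z(u_0)$. Let $\Psi$ be smooth, supported in $[-1/2,1/2]$, with $\Psi'(0)=1$. Put $B_b(x)=(1-|x-x_0|/b)_+$. The symbols $\varepsilon,h,b,w,\sigma$ are defined afresh in each part.

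*The exponent $\gamma_1$.* Take $\varepsilon=n^{-\gamma_1}=h^s=b^\beta$. Compare the standard normal law with
$$Q(u|x)=z(u)+\varepsilon h\,\Psi\{(u-u_0)/h\}B_b(x).$$
Conditions (i) and (iii) hold. So does (ii), because $\beta\ge\alpha s/(s+1)$ gives $\varepsilon h\le b^\alpha$. The two densities differ by $O(\varepsilon)$ on an interval of length $O(h)$ and agree elsewhere. The squared Hellinger distances therefore sum to $O(nb^dh\varepsilon^2)=O(1)$, while the targets differ by $\varepsilon$.

*The exponent $\gamma_3$.* Since $\gamma_3\ge\gamma_2$ when $s\ge1/2$, we may assume $s<1/2$. Take $\varepsilon=n^{-\gamma_3}=h^s$ and $b=\max(h^{1/\alpha},\varepsilon^{1/\beta})$, so that $nb^dh^2=1$. Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to one near $I$. Compare
$$Q_*(u)=z(u)+\varepsilon h\,\Psi\{(u-u_0)/h\}\qquad\text{with}\qquad Q(u|x)=Q_*\big(u+hB_b(x)\chi(u)\big).$$
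We have $|Q_*'|\lesssim1$ and $|Q_*''|\lesssim\varepsilon/h$ near $I$, together with $h\le b^\alpha$ and $\varepsilon\le b^\beta$. Hence both laws belong to $\Theta$.

The likelihood ratio of one observation is the derivative of the inverse of $u\mapsto u+hB_b(x)\chi(u)$, evaluated at a point of $(0,1)$. It is $1+O(h)$, and equals one if $B_b(x)=0$. The squared Hellinger distances thus sum to $O(nb^dh^2)=O(1)$. The targets $Q_*'(u_0)$ and $Q_*'(u_0+h)$ differ by $\varepsilon+O(h)$.

*The exponent $\gamma_4$.* We adapt the random sign construction of Wang et al. (2008). Put $\delta=n^{-\alpha/d}/(2\Lambda)$. Under the first prior, $Y_i\sim N(\mu(x_i),1)$, where the $\mu(x_i)=\pm\delta$ have independent symmetric signs. By separation, these values extend to an $\alpha$-Hölder function with constant one. Under the second, every conditional law is $\frac12N(-\delta,1)+\frac12N(\delta,1)$.

The two laws of the data coincide. The density and distribution function of the mixture agree with those of $N(0,1+\delta^2)$ up to $O(\delta^4)$. So the targets differ by $\delta^2/\{2\varphi(z_0)\}+O(\delta^4)$.

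*The exponent $\gamma_2$.* We place a narrow wave on the normal density and show that its sign cannot be recovered. The underlying idea, that low order moments lose phase information under random shifts, is familiar from multi-reference alignment (Bandeira et al. (2020)).

*Step 1: construction.* Put $\kappa=\min(2,2s+1)$, and define
$$nh^{\kappa+d/\alpha}=\ell^{-20-6d/\alpha},\qquad a=h^s,\qquad\sigma=h\ell^6,\qquad M=\lceil2\ell\rceil.$$
Divide $[0,1]^d$ into congruent cells of side $w\in[\sigma^{1/\alpha},2\sigma^{1/\alpha}]$. Each contains $O(k)$ design points, where $k=nw^d\asymp h^{-\kappa}\ell^{-20}$. Note that
$$k\sigma^2\lesssim\ell^{-8},\qquad ka^2h\lesssim\ell^{-20}.\tag{3.1}$$

Let $B_v$ be the multilinear tent function at the grid vertex $v$. Then $\sum_vB_v=1$, and at most $2^d$ terms are non-zero at any point. Put
$$\mu(x)=\sigma\sum_v\xi_vB_v(x),$$
where the $\xi_v$ are independent with density $\pi(t)\propto e^{-1/(1-t^2)}$ on $(-1,1)$. Every such $\mu$ is $\alpha$-Hölder with a constant depending only on $d$.

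Define
$$\psi(t)=\cos\Big\{\Big(1+\frac1{4M}\Big)t\Big\}\Big\{\frac{\sin(t/8M)}{t/8M}\Big\}^2.$$
Then $\psi(t)=\int e^{i\lambda t}\nu(d\lambda)$, where $\nu$ is a probability measure on $\{1\le|\lambda|\le1+1/(2M)\}$. Also $\psi(0)=1$, $|\psi^{(r)}|\le2^r$ and $\int|\psi|\lesssim M$. Let
$$f_\pm(y)=\frac{\varphi(y)\,[1\pm a\psi\{(y-z_0)/h\}]}{1\pm\rho},$$
where the normalising term satisfies $|\rho|\le e^{-1/(2h^2)}$. Let $P_\pm$ be the law of the data when $Y_i$ has density $f_\pm(\cdot-\mu(x_i))$ given $\xi$.

The densities $f_\pm$ have bounded $\|\cdot\|_s$ and are bounded below on compact sets, so both priors are supported on $\Theta$. The $u_0$-quantile of $f_\pm$ is $z_0+O(ahM)$, and the density there is $\varphi(z_0)\{1\pm a+o(a)\}$. The targets therefore differ by at least $ca$, and $a\ge n^{-\gamma_2}\ell^{-C}$. It remains to show that $P_+$ and $P_-$ are asymptotically indistinguishable.

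*Step 2: the likelihood has no zeros.* Write $\mu_i=\mu(x_i)$ and $\psi_i=\psi\{(Y_i-z_0-\mu_i)/h\}$. Define
$$Z(\zeta)=E_\xi\prod_{i=1}^ne^{Y_i\mu_i-\mu_i^2/2}(1+\zeta a\psi_i).$$
Then $dP_+/dP_-=(1+o(1))Z(1)/Z(-1)$.

Let $\mathcal E$ be the event that, for every cell $V$, every vertex $v$ and every value of $\xi$,
$$\sigma\Big|\sum_{x_i\in V}Y_iB_v(x_i)\Big|+a\Big|\sum_{x_i\in V}\psi_i\Big|+a^2\sum_{x_i\in V}\psi_i^2\le\ell^{-2}.$$
Under $P_+$, condition on the true location function. The $Y_i$ are then independent and sub-Gaussian, with means $O(\sigma)$. For a fixed value of $\xi$ we have $|E\psi_i|\lesssim ahM$, since $\nu$ lives on $|\lambda|\ge1$, and $E\psi_i^2\lesssim hM$. By Bernstein's inequality and (3.1), the displayed sum is $O(\ell^{-3})$ w.o.p. For each cell it depends on only $2^d$ coordinates of $\xi$, with polynomially bounded Lipschitz constant. A net argument gives $P_+(\mathcal E)\to1$.

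On $\mathcal E$, the product of the factors belonging to one cell is $1+O(\ell^{-2})$, uniformly in $\xi$ and $|\zeta|\le3$. Apply Theorem 3.1 to the cells, calling two cells adjacent if they share a vertex. Adding the principal logarithms of the successive ratios gives an analytic branch of $\log Z$ on $|\zeta|<3$, bounded by $n$. Hence
$$\log\{Z(\zeta)/Z(0)\}=\sum_{r\ge1}l_r\zeta^r,\qquad|l_r|\le ne^{-r}.\tag{3.2}$$

*Step 3: the first odd coefficients are small.* Write $Z(\zeta)/Z(0)=\sum_rb_r\zeta^r$. Then $b_r$ is $a^r$ times a sum of at most $n^r$ terms $E^*\prod_{i\in S}\psi_i$ with $|S|=r$. Here $E^*$ is expectation under the law of $\xi$ tilted by $\prod_ie^{Y_i\mu_i-\mu_i^2/2}$. In particular $|b_r|\le n^r$.

Let $r\le M$ be odd, and insert the Fourier representation of $\psi$. Each term is bounded by the supremum, over $\lambda_i$ in the support of $\nu$, of
$$\Big|E^*\exp\Big\{-\mathrm i\frac\sigma h\sum_v\xi_v\sum_{i\in S}\lambda_iB_v(x_i)\Big\}\Big|.\tag{3.3}$$
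Since $r$ is odd, $|\sum_{i\in S}\lambda_i|\ge1-r/(2M)\ge1/2$. The inner sums in (3.3) add up to $\sum_{i\in S}\lambda_i$, and at most $2^dM$ of them are non-zero. Hence some $\xi_v$ has a coefficient of modulus at least $\ell^6/(2^{d+1}M)\gtrsim\ell^5$.

Condition on all other coordinates. On $\mathcal E$, by (3.1), the conditional density of $\xi_v$ is proportional to $\pi(t)e^{t_1t-t_2t^2}$ with $|t_1|,|t_2|\le1$. Like $\pi$, this density is compactly supported with $k'$th derivative at most $C^{k'+1}(k'!)^2$. Repeated integration by parts bounds its characteristic function at $y$ by $Ce^{-c\sqrt{|y|}}$. Therefore
$$|b_r|\le n^r\theta,\qquad\theta=C\exp(-c\ell^{5/2}),\qquad r\le M\text{ odd}.$$

*Step 4: conclusion.* The coefficient $l_r$ is a sum over the at most $2^r$ compositions $r=r_1+\dots+r_j$ of the terms $\pm b_{r_1}\cdots b_{r_j}/j$. If $r$ is odd, one of the parts is odd. Thus $|l_r|\le(2n)^r\theta$ for odd $r\le M$.

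We bound the remaining coefficients by (3.2), as in the interpolation method of Barvinok (2016). On $\mathcal E$,
$$|\log Z(1)-\log Z(-1)|\le2M(2n)^M\theta+2n\sum_{r>M}e^{-r}\longrightarrow0.$$
So $dP_+/dP_-\to1$ uniformly on an event whose $P_+$-probability tends to one. The total variation distance tends to zero. □

Theorems 2.2 and 3.2 together give the main result.

**Theorem 3.3.** *Let $s>0$, $\alpha\in(0,1]$, $\alpha s/(s+1)\le\beta\le1$ and $L\ge L_0$. For a regular separated design, the minimax risk over $\Theta$ lies between $cn^{-\gamma}(\log n)^{-C}$ and $Cn^{-\gamma}(\log n)^C$. This holds for the absolute error at any point of $I_0\times[0,1]^d$ and for the supremum norm on that set. It also holds for every regular or random design when $\gamma_4\ge\min(\gamma_1,\gamma_2,\gamma_3)$, in particular when $s\le2+4\alpha/d$.*

*Proof.* Only the last clause needs comment. If $s\le2+4\alpha/d$, then $\gamma_2\le\gamma_4$ by (1.2). □

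## 4 Examples

Consider a generalised lambda regression
$$Q(u|x)=\lambda_1(x)+\frac{u^{\lambda_3}-(1-u)^{\lambda_4}}{\lambda_2(x)},$$
with parameters for which $q$ is bounded away from zero on $I$. Suppose that $\lambda_1$ is $\alpha$-Hölder and $1/\lambda_2$ is $\beta$-Hölder, with $\alpha\le\beta\le1$. This model belongs to $\Theta$ for every $s$, with a suitable $L$, however heavy its tails. Theorem 2.2 therefore gives every exponent below $\min\{\beta/(2\beta+d),2\alpha/d\}$, even when the response has no mean.

Table 4.1 shows that each of the four exponents can be the unique minimum.

Table 4.1 Exponents for $d=1$, with the minimum in bold

| $s$ | $\alpha$ | $\beta$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | $\gamma_4$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 1 | **2/7** | 2/3 | 2/3 | 2 |
| 2 | 1/5 | 1 | **2/7** | **2/7** | 1/2 | 2/5 |
| 2 | 1/10 | 1 | 2/7 | **1/6** | 1/2 | 1/5 |
| 4 | 1/10 | 1 | 4/13 | 1/3 | 2/3 | **1/5** |
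| 1/4 | 1 | 1 | 1/7 | **1/10** | 1/9 | 2 |
| 1/4 | 1 | 1/4 | 1/10 | 1/10 | **1/12** | 2 |

Three consequences follow from (1.2).

(i) Neither $Q(u_0|x_0)$ nor $f(y|x_0)$, for $y\ne0$, can be estimated over $\Theta$ faster than $n^{-\alpha/(2\alpha+d)}$. To see this, compare $N(0,1)$ with $N(b^\alpha B_b(x),1)$, where $nb^{2\alpha+d}=1$. Yet $\gamma>\alpha/(2\alpha+d)$ whenever $s>1$ and $1/s+d/\beta<d/\alpha$. The quantile density is then polynomially easier to estimate than either ingredient of (1.1). In the second row of the table, the two exponents are $2/7$ and $1/7$.

(ii) For $s\ge1/2$ on a grid, the roughness of the conditional quantiles has no effect on the exponent, meaning $\gamma=\gamma_1$, exactly when
$$\alpha\ge\max\Big\{\frac d{2s-1+sd/\beta},\ \frac{d\gamma_1}2\Big\}.$$

(iii) For $s<1/2$ and $\beta>\alpha s$, we have $\gamma>s\alpha/(2\alpha+d)$. The latter exponent is what results from inserting a quantile error of size $n^{-\alpha/(2\alpha+d)}$ into an $s$-Hölder density. The estimator (2.3) does better because it follows features of the density across covariate values and determines their level afterwards.

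## 5 Conclusions

We have found the minimax exponent for the conditional quantile density on regular separated designs. The result covers every smoothness in the level, every dimension and all Hölder exponents in the covariate up to one, using assumptions on an interval of levels only. For $s>1/2$ the rate is attained, up to logarithms, by combining order statistics from blocks of several sizes, with no estimate of the location function.

The powers of $\log n$ in our two bounds do not match. The estimators use $s$, $\alpha$ and $\beta$, and we make no claim about the computational cost of finding a ladder. For random designs we have not determined the exponent when $\gamma_4$ is the unique minimum. Smoothness above one in the covariate, levels tending to zero or one, and censored responses are not covered.

## References

Aronow, P.M. and Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

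Bandeira, A.S., Niles-Weed, J. and Rigollet, P., 2020. Optimal rates of estimation for multi-reference alignment. Mathematical Statistics and Learning, **2**, 25-75.

Barvinok, A., 2016. *Combinatorics and complexity of partition functions.* Springer, Cham.

Bloch, D.A. and Gastwirth, J.L., 1968. On a simple estimate of the reciprocal of the density function. Annals of Mathematical Statistics, **39**, 1083-1085.

Cai, T.T., Levine, M. and Wang, L., 2009. Variance function estimation in multivariate nonparametric regression with fixed design. Journal of Multivariate Analysis, **100**, 126-136.

Chesneau, C., Dewan, I. and Doosti, H., 2016. Nonparametric estimation of a quantile density function by wavelet methods. Computational Statistics and Data Analysis, **94**, 161-174.

Dobrushin, R.L., 1996. Estimates of semi-invariants for the Ising model at low temperatures. American Mathematical Society Translations, Series 2, **177**, 59-81.

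Efromovich, S., 2005. Estimation of the density of regression errors. Annals of Statistics, **33**, 2194-2227.

Franguridi, G., 2022. Bias correction and uniform inference for the quantile density function. arXiv:2207.09004.

Giles, M.B., 2008. Multilevel Monte Carlo path simulation. Operations Research, **56**, 607-617.

Guerre, E. and Sabbah, C., 2012. Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. Econometric Theory, **28**, 87-129.

Jacobsen, N. and Neumeyer, N., 2026. Local polynomial estimation of quantile density functions. arXiv:2607.16016.

Jones, M.C., 1992. Estimating densities, quantiles, quantile densities and density quantiles. Annals of the Institute of Statistical Mathematics, **44**, 721-727.

Kotecký, R. and Preiss, D., 1986. Cluster expansion for abstract polymer models. Communications in Mathematical Physics, **103**, 491-498.

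Parzen, E., 1979. Nonparametric statistical data modeling. Journal of the American Statistical Association, **74**, 105-121.

Plancade, S., 2009. Estimation of the density of regression errors by pointwise model selection. Mathematical Methods of Statistics, **18**, 341-374.

Ramshaw, L., 1989. Blossoms are polar forms. Computer Aided Geometric Design, **6**, 323-358.

Samb, R., 2010. Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439.

Shen, Y., Gao, C., Witten, D. and Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Annals of Statistics, **48**, 3589-3618.

Siddiqui, M.M., 1960. Distribution of quantiles in samples from a bivariate population. Journal of Research of the National Bureau of Standards, **64B**, 145-150.

Soni, P., Dewan, I. and Jain, K., 2012. Nonparametric estimation of quantile density function. Preprint isid/ms/2012/11, Indian Statistical Institute, Delhi Centre.

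Tsybakov, A.B., 2009. *Introduction to nonparametric estimation.* Springer, New York.

Tukey, J.W., 1965. Which part of the sample contains the information? Proceedings of the National Academy of Sciences, **53**, 127-134.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Annals of Statistics, **36**, 646-664.

Xiang, X., 1995. Estimation of conditional quantile density function. Journal of Nonparametric Statistics, **4**, 309-316.
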